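\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm,cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}

\newcommand{\scN}{\mathscr{N}}
\newcommand{\sS}{\mathbb{S}}
\newcommand{\gE}{\mathcal{E}}
\newcommand{\gV}{\mathcal{V}}
\newcommand{\TV}{\mathcal{T}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{A One-Step Proof of the Total Variation Bounds for Distributional Graph Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In node classification, a graph neural network (GNN) outputs a label distribution at every node. The natural measure of smoothness of this output is an infimum over all joint distributions with the given marginals. A theorem of Ji, Lee, Zhao, Tay and Yang compares it with the $\ell^1$ and $\ell^2$ variations of the probability weights. We give a short, self-contained proof that does not construct a good joint distribution. Instead, we start from an arbitrary one and write a random label over a random level set of its weights. This step preserves the marginals, so the infimum is bounded in terms of itself, and the key estimate follows by rearranging. The argument replaces a graph-dependent constant of the original proof by $2$, which is the best absolute constant.
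\end{abstract}

\section{Introduction} \label{sec:intro}

We consider the problem of measuring how smoothly a family of label distributions varies over a graph. In graph signal processing (GSP), the smoothness of a real-valued signal is measured by adding up its squared differences along the edges \cite{Shu13}. Ji, Lee, Zhao, Tay and Yang \cite{Ji23} carry this idea over to the softmax output of a graph neural network (GNN). They regard the output as the marginals of an unknown random labeling, and define its total variation as the least expected number of edges whose endpoints disagree. Signal processing with such distributions is developed in \cite{Jif23, Zha26}, and another formulation of total variation is related to edge centrality in \cite{Ji24}.

The definition involves an optimization over exponentially many probability weights. The main theorem of \cite{Ji23} compares this total variation, together with a variant based on spanning trees, with two explicit sums over the edges. Its proof computes a Wasserstein distance by induction, joins optimal couplings into a Bayesian network on a spanning tree, estimates agreement probabilities along paths, and quotes a result on tree covers.

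A shorter route is available from the literature on correlated sampling \cite{Bro97, Kle02, Hol07, Ang19}. There, a family of distributions is coupled so that every pair disagrees with at most twice the least possible probability. This implies the one difficult inequality of the theorem. The work then lies in constructing and analyzing the coupling, which is done with an unbounded sequence of random proposals, a Poisson process, or competing exponential variables.

In this paper, we observe that the construction can be skipped. As our main contribution, we show that a single random overwriting step, applied to an arbitrary coupling, already proves the inequality. The step is borrowed from the rounding scheme of Kleinberg and Tardos \cite{Kle02}. Used in this way, its analysis consists of one identity for each node and one inequality for each edge.

The remaining sections are arranged as follows. We recall the definitions in Section~\ref{sec:dist}. We state the theorem and describe the overwriting step in Section~\ref{sec:main}, examine the constants in Section~\ref{sec:const}, and compare with related works in Section~\ref{sec:fur}. Section~\ref{sec:con} concludes. The complete proof is in Appendix~\ref{app:pro}. Appendix~\ref{app:tree}, on which that proof does not depend, recovers the additional spanning tree bounds from the appendix of \cite{Ji23}.

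\section{Distributional graph signals} \label{sec:dist}

In this section, we restate the definitions of \cite{Ji23} in the language of random variables.

\subsection{Step graph signals and marginals}

Let $G=(\gV,\gE)$ be a connected simple undirected graph with nodes $v_1,\ldots,v_n$, and let $\sS$ be a set of $m$ labels. A \emph{step graph signal} is a labeling $\vx\in\sS^n$. With the discrete metric on $\sS$, its total variation $\TV_G(\vx)$ is the number of edges $(v_i,v_j)$ with $\vx(i)\neq\vx(j)$. A \emph{distributional graph signal} is a probability distribution on $\sS^n$.

Throughout, $\scN=\{\mu_i, 1\leq i\leq n\}$ is a family of probability distributions on $\sS$. A \emph{coupling} of $\scN$ is a random step graph signal $\vx$ such that $\vx(i)$ has distribution $\mu_i$ for each $i$. Couplings exist, since the labels can be drawn independently.

\subsection{Notions of total variation}

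\begin{Definition}
The \emph{total variation} of $\scN$ is
\begin{align*}
\TV_G(\scN)=\inf_{\vx}\EE\,\TV_G(\vx)
=\inf_{\vx}\sum_{(v_i,v_j)\in\gE}\PP\big(\vx(i)\neq\vx(j)\big),
\end{align*}
where $\vx$ ranges over the couplings of $\scN$. The \emph{covering total variation} is
\begin{align*}
\TV^c_G(\scN)=\inf_{\{T_1,\ldots,T_k\}}\sum_{1\leq l\leq k}\TV_{T_l}(\scN),
\end{align*}
where $\{T_1,\ldots,T_k\}$ ranges over the \emph{covers} of $G$, i.e., the sets of spanning trees that together contain every edge.
\end{Definition}

Notice that $0\leq\TV_G(\scN)\leq|\gE|$. The next two quantities can be read off from the probability weights.

\begin{Definition}
Let $\Delta_{i,j}=\sum_{s\in\sS}|\mu_i(s)-\mu_j(s)|$. The $\ell^1$ and $\ell^2$ \emph{total variations} of $\scN$ are
\begin{align*}
\TV_{G,1}(\scN)&=\sum_{(v_i,v_j)\in\gE}\Delta_{i,j},\\
\TV_{G,2}(\scN)&=\sum_{(v_i,v_j)\in\gE}\,\sum_{s\in\sS}\big(\mu_i(s)-\mu_j(s)\big)^2.
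\end{align*}
\end{Definition}

\section{Comparison of total variations} \label{sec:comp}

In this section, we state the comparison theorem, explain the idea of its proof, and relate the argument to earlier ones.

\subsection{Smoothness bounds by random overwriting} \label{sec:main}

The following is \cite[Theorem~1]{Ji23}. The statement there asks only that $c_1$ and $c_2$ do not depend on $\scN$.

\begin{Theorem} \label{thm:main}
Let $c_1=2$ and $c_2=2\sqrt{m|\gE|}$. For every $\scN$,
\begin{align*}
\TV_{G,2}(\scN)\leq\TV_{G,1}(\scN)&\leq 2\min\big(\TV^c_G(\scN),\TV_G(\scN)\big)\\
&\leq c_1\TV_{G,1}(\scN)\leq c_2\TV_{G,2}(\scN)^{\frac12}.
\end{align*}
\end{Theorem}

Only the third inequality needs an idea. Given any coupling, we pick a label and a threshold in $[0,1]$ uniformly at random. We then write the label on every node where its probability weight exceeds the threshold. This has the following effect.

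\begin{Lemma} \label{lem:step}
For every coupling $\vx$ of $\scN$, there is a coupling $\vy$ of $\scN$ such that
\begin{align} \label{eq:step}
\EE\,\TV_G(\vy)\leq\frac1m\TV_{G,1}(\scN)+\Big(1-\frac1m\Big)\EE\,\TV_G(\vx).
\end{align}
\end{Lemma}

Both results are proved in Appendix~\ref{app:pro}. Intuitively, a coupling whose expected total variation exceeds $\TV_{G,1}(\scN)$ loses a fixed fraction of the excess in one step. Hence the infimum cannot exceed $\TV_{G,1}(\scN)$.

\subsection{The constants} \label{sec:const}

The proof in \cite{Ji23} takes $c_1$ to be $n$ minus the size of a largest independent set. This is the least number $\tau(G)$ of nodes that meet every edge, and it can be as large as $n-1$. We have $2\leq\tau(G)$ unless $G$ is a star. For stars, and for all trees, Appendix~\ref{app:tree} gives $c_1=1$.

No absolute constant below $2$ is possible. To see this, we take a standard example (cf.\ \cite[Proposition~6]{Ang19}) and attach one extra node to make $\TV^c_G$ large as well.

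\begin{Example} \label{eg:sharp}
Let $r\geq2$ and $\sS=\{1,\ldots,r\}$. Form $G$ from the complete graph on $v_1,\ldots,v_r$ by joining a new node $v_{r+1}$ to $v_1$. Let $\mu_i$ be uniform on $\sS\setminus\{i\}$ for $i\leq r$, and let $\mu_{r+1}$ be concentrated at $1$. Then $\Delta_{i,j}=2/(r-1)$ on the clique and $\Delta_{1,r+1}=2$, so $\TV_{G,1}(\scN)=r+2$.

Almost surely, a coupling is not constant on the clique. It therefore disagrees on at least $r-1$ clique edges, and also on the new edge. Hence $\TV_G(\scN)\geq r$. A spanning tree $T$ consists of the new edge and $r-1$ clique edges, so $2\TV_T(\scN)\geq\TV_{T,1}(\scN)=4$ by Theorem~\ref{thm:main}. A cover has at least $r/2$ trees, so $\TV^c_G(\scN)\geq r$. Thus any valid $c_1$ is at least $2r/(r+2)$, which tends to $2$.
\end{Example}

Regarding $c_2$, the Cauchy--Schwarz step in \cite{Ji23} is written with the factor $\sqrt{mn}$, which should be $\sqrt{m|\gE|}$. Indeed, take $m=2$ and give the two sides of $K_{3,3}$ different deterministic labels. Then $\TV_{G,1}(\scN)=\TV_{G,2}(\scN)=18>\sqrt{12\cdot18}$. The statement of the theorem in \cite{Ji23} is not affected.

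\subsection{Further discussions} \label{sec:fur}

Compared with \cite{Ji23}, the proof needs no formula for the Wasserstein distance, no existence of a minimizer, no Bayesian network and no bound on the size of a tree cover. It does not even use an optimal coupling of two distributions.

If the size of $c_1$ is of no interest, the threshold can be dropped too, by using the classical maximal coupling of several distributions \cite{Tho00}. Let $a(s)=\min_i\mu_i(s)$ and $\varepsilon=1-\sum_s a(s)$. With probability $a(s)$, give all nodes the label $s$. With the remaining probability $\varepsilon$, draw the labels independently from the distributions $(\mu_i-a)/\varepsilon$. This coupling shows $\TV_G(\scN)\leq|\gE|\varepsilon$. Following a path from $v_1$ to a node that attains $a(s)$, we get
\begin{align*}
\mu_1(s)-a(s)\leq\sum_{(v_i,v_j)\in\gE}|\mu_i(s)-\mu_j(s)|,
\end{align*}
and summing over $s$ gives $\varepsilon\leq\TV_{G,1}(\scN)$. This proves the third inequality with $c_1=2|\gE|$, which suffices for the statement in \cite{Ji23}. We prefer Lemma~\ref{lem:step}, as it reaches the best absolute constant at about the same length.

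\emph{More on related works.}
The inequality $\TV_G(\scN)\leq\TV_{G,1}(\scN)$ is not new in substance. It is the factor $2$ guarantee of Kleinberg and Tardos \cite{Kle02} for rounding the linear relaxation of uniform metric labeling. Their scheme draws a label and a threshold repeatedly, and each node keeps the first label that it accepts. Related schemes are due to Broder \cite{Bro97} and Holenstein \cite{Hol07}; see \cite{Bav16} for an account. Angel and Spinka \cite{Ang19} give two constructions, one from a Poisson process and one from exponential variables. These achieve the finer bound $\PP(\vx(i)\neq\vx(j))\leq\Delta_{i,j}/(1+\Delta_{i,j}/2)$ for all pairs at once.

Such constructions provide a sampler, which Theorem~\ref{thm:main} does not require. With repeated proposals, one shows that every node is eventually labeled, finds the distribution of its first accepted proposal, and conditions on the first proposal accepted by either endpoint of an edge. With exponential variables, one computes the probability that two differently weighted minima occur at the same label. Our argument contains none of these steps.

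Writing one label over part of a labeling is the expansion move of Boykov, Veksler and Zabih \cite{Boy01}. The closest use that we know is by Lang, Sontag and Vijayaraghavan \cite{Lan18}, who apply one random threshold expansion to a deterministic labeling in order to study stable instances. What we add is to apply the move to a \emph{random labeling that already has the prescribed marginals}. The move then maps couplings to couplings, so the infimum appears on both sides of one inequality.

\section{Conclusion} \label{sec:con}

In this paper, we prove the comparison theorem for total variations of distributional graph signals with one random overwriting step. The step preserves the marginals and forces the total variation to be at most its $\ell^1$ version. The two notions therefore agree up to a factor of $2$ for every graph and every number of classes.

\appendices

\section{Proofs of theoretical results} \label{app:pro}

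In this appendix, we prove Lemma~\ref{lem:step} and Theorem~\ref{thm:main} directly from the definitions.

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Let $(\sigma,\theta)$ be uniform on $\sS\times[0,1]$ and independent of $\vx$. Call $v_i$ \emph{hit} if $\theta<\mu_i(\sigma)$. Set $\vy(i)=\sigma$ if $v_i$ is hit, and $\vy(i)=\vx(i)$ otherwise.

The probability that $v_i$ is hit and $\sigma=s$ is $\mu_i(s)/m$. Hence $v_i$ is hit with probability $1/m$, and $\vy$ is a coupling:
\begin{align*}
\PP\big(\vy(i)=s\big)=\frac{\mu_i(s)}{m}+\Big(1-\frac1m\Big)\mu_i(s)=\mu_i(s).
\end{align*}
If $\vy(i)\neq\vy(j)$, then either exactly one of $v_i,v_j$ is hit, or neither is hit and $\vx(i)\neq\vx(j)$. In the first case, $\theta$ lies between $\mu_i(\sigma)$ and $\mu_j(\sigma)$, which has probability $\Delta_{i,j}/m$. The event that neither is hit has probability at most $1-1/m$ and is independent of $\vx$. Therefore,
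\begin{align*}
\PP\big(\vy(i)\neq\vy(j)\big)\leq\frac{\Delta_{i,j}}{m}+\Big(1-\frac1m\Big)\PP\big(\vx(i)\neq\vx(j)\big).
\end{align*}
Summing over the edges gives (\ref{eq:step}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The left-hand side of (\ref{eq:step}) is at least $\TV_G(\scN)$. Taking the infimum over $\vx$, we obtain
\begin{align*}
\TV_G(\scN)\leq\frac1m\TV_{G,1}(\scN)+\Big(1-\frac1m\Big)\TV_G(\scN).
\end{align*}
As $\TV_G(\scN)$ is finite, this says $\TV_G(\scN)\leq\TV_{G,1}(\scN)$, which gives the third inequality.

For the second, every coupling $\vx$ satisfies
\begin{align*}
\Delta_{i,j}\leq\EE\sum_{s\in\sS}\big|\mathbf{1}_{\vx(i)=s}-\mathbf{1}_{\vx(j)=s}\big|=2\,\PP\big(\vx(i)\neq\vx(j)\big).
\end{align*}
Summing over the edges gives $\TV_{G,1}(\scN)\leq2\TV_G(\scN)$. The same holds for each tree of a cover $\{T_1,\ldots,T_k\}$, so
\begin{align*}
\TV_{G,1}(\scN)\leq\sum_{l}\TV_{T_l,1}(\scN)\leq2\sum_{l}\TV_{T_l}(\scN).
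\end{align*}
Hence $\TV_{G,1}(\scN)\leq2\TV^c_G(\scN)$ as well.

Finally, the $m|\gE|$ numbers $|\mu_i(s)-\mu_j(s)|$ lie in $[0,1]$. The first inequality follows from $t^2\leq t$ on $[0,1]$, and the last is the Cauchy--Schwarz inequality for these numbers.
\end{proof}

\section{Additional bounds from spanning trees} \label{app:tree}

On the way to its main theorem, \cite{Ji23} obtains an upper bound for each rooted spanning tree and a separate upper bound for $\TV^c_G$. We derive both here so that none of these estimates is lost. The coupling and the cover follow \cite{Ji23}. We only write the coupling explicitly, using the classical rule of copying or resampling \cite{Tho00}, which is also applied along trees in \cite{Wen26}.

Let $\rho_{i,j}(s)=\mu_j(s)/\mu_i(s)$ if $\mu_j(s)<\mu_i(s)$, and $\rho_{i,j}(s)=1$ otherwise. Thus
\begin{align} \label{eq:rho}
\mu_i(s)\rho_{i,j}(s)=\min\big(\mu_i(s),\mu_j(s)\big).
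\end{align}
For a directed path $Q$, let $\rho_Q(s)$ be the product of the factors $\rho_{i,j}(s)$ over its edges.

\begin{Definition}
Let $H$ be a spanning tree of $G$ with root $v_0\in\gV$. For $(v_i,v_j)\in\gE$, let $v_k$ be the lowest common ancestor of $v_i$ and $v_j$ in $H$. Let $Q_i$ and $Q_j$ be the paths in $H$ from $v_k$ to $v_i$ and to $v_j$. Set
\begin{align*}
\mathfrak{t}_{i,j}(s)&=\mu_i(s)+\mu_j(s)-2\mu_k(s)\rho_{Q_i}(s)\rho_{Q_j}(s),\\
\TV_{G,H,v_0}(\scN)&=\sum_{(v_i,v_j)\in\gE}\,\sum_{s\in\sS}\mathfrak{t}_{i,j}(s).
\end{align*}
\end{Definition}

Together with Theorem~\ref{thm:main}, the first bound below gives \cite[Theorem~2]{Ji23}.

\begin{Theorem} \label{thm:tree}
For every $\scN$, $H$ and $v_0$,
\begin{align*}
2\TV_G(\scN)&\leq\TV_{G,H,v_0}(\scN),\\
2\TV^c_G(\scN)&\leq\tau(G)\,\TV_{G,1}(\scN).
\end{align*}
If $G$ is a tree, then $2\TV_G(\scN)=\TV_{G,1}(\scN)$.
\end{Theorem}

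\begin{proof}
Draw the label of the root from its marginal, and move down $H$ with fresh randomness at each node. If $v_i$ has label $s$, its child $v_j$ copies this label with probability $\rho_{i,j}(s)$. Otherwise, $v_j$ draws a label with weights proportional to $b=\mu_j-\min(\mu_i,\mu_j)$. Suppose $\vx(i)$ has distribution $\mu_i$. By (\ref{eq:rho}), copying contributes the weights $\min(\mu_i,\mu_j)$ to $\vx(j)$ and fails with probability $\sum_s b(s)$. So $\vx(j)$ has distribution $\mu_j$, and $\vx$ is a coupling by induction.

Fix $(v_i,v_j)\in\gE$. The paths $Q_i$ and $Q_j$ share no edge. Hence, with probability $\mu_k(s)\rho_{Q_i}(s)\rho_{Q_j}(s)$, the node $v_k$ has label $s$ and this label is copied along both paths. These events are disjoint for different $s$, and each forces $\vx(i)=\vx(j)$. Thus $2\,\PP(\vx(i)\neq\vx(j))\leq\sum_s\mathfrak{t}_{i,j}(s)$, and summing over the edges proves the first bound.

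If $G=H$, each edge joins a parent $v_i=v_k$ to a child $v_j$, and (\ref{eq:rho}) gives $\mathfrak{t}_{i,j}(s)=|\mu_i(s)-\mu_j(s)|$. So $2\TV_G(\scN)\leq\TV_{G,1}(\scN)$ for trees, with equality by Theorem~\ref{thm:main}.

For general $G$, choose $\tau(G)$ nodes that meet every edge, and extend the set of edges at each of them to a spanning tree. These trees cover $G$, and each such tree $T$ satisfies $2\TV_T(\scN)=\TV_{T,1}(\scN)\leq\TV_{G,1}(\scN)$. Adding up proves the second bound.
\end{proof}

\end{document}
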